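# One Risk Scale for Many Decision Makers: Utility Guarantees Under Sufficiency at Every Cutoff

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk scale is built once and then cut at different points by decision makers with different utility functions. For a single decision maker, the optimal rule under sufficiency, that is, parity of the positive predictive value (PPV) and the false omission rate (FOR), is known. We ask how well several decision makers can be served by one scale whose cutoffs all satisfy sufficiency.

Any two can be served optimally, but three in general cannot. The worst case is governed by the population share $w$ of the smallest group. For any number of groups and decision makers, we construct a scale that is monotone within groups and gives everyone a fraction $w$ of their optimal gain under sufficiency. For two groups and $w\le 1/4$, giving up monotonicity raises the guarantee to $\sqrt w$. Both constants are exactly optimal. With three groups, no guarantee above $30w$ is possible even without monotonicity.

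## 1 Introduction

The producer of a prediction is often not the one who acts on it. One credit rating reaches many lenders, and one recidivism scale reaches many courts. Each user weighs false positives against false negatives and picks a cutoff. A producer who is responsible for fairness therefore needs it to hold at every cutoff.

Baumann, Hannák and Heitz [1] derive the utility-maximizing rule under sufficiency. They also examine three utility functions on the COMPAS data, and find that the same prediction model can pass a parity test for one of them and fail it for another. Their method produces a separate rule for each utility function. This raises a question: *are these rules the cutoffs of a single scale, and if not, how much utility does a single scale have to give up?* To our knowledge, it has not been studied. Our findings are:

- For any two decision makers, there is a scale whose cutoffs are optimal rules under sufficiency (Proposition 4).
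- For any finite set of decision makers, there is a within-group monotone scale that gives each a fraction $w$ of the optimal gain (Theorem 6). The construction rests on a symmetry between base rates and cost thresholds.
- For two groups with $w\le1/4$, a scale that may misorder members of the minority achieves $\sqrt w$ (Theorem 7).
- Neither constant can be improved, even for three decision makers (Theorem 8). With a third group, the square root is lost (Theorem 9).

Section 2 reviews earlier work. Section 3 states the problem and proves the guarantees. Section 4 gives the worst-case populations, and Section 5 concludes.

## 2 Related Work

### 2.1 Sufficiency and Thresholds

Thresholding a score that is calibrated by group generally violates sufficiency [4, 6, 9]. As Benger and Ligett [2] stress, this sets sufficiency apart from statistical parity and separation, which pass from a score to all of its cutoffs. Threshold-invariant versions of those two criteria are studied in [5, 8].

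For those criteria our question has an easy answer. Under statistical parity, the cutoffs of the within-group quantile include an optimal rule for every utility function [7]. Under separation, optimal rules lie on the lower envelope of the groups' ROC curves [10]. This envelope is concave, so every group's score can be degraded to it [3]. In both cases a single scale loses nothing.

### 2.2 Optimal Decisions for One or Many Decision Makers

The closest works are [1], which describes the solution space of PPV–FOR combinations for scores with positive density, and [2], which gives an exact description and an algorithm for finite-valued scores. Zeng, Dobriban and Cheng [14] treat PPV parity alone. All three optimize one rule at a time. We use the solution space of [1, 2] and study which of its points can be realized together by nested rules.

Omnipredictors for constrained optimization [11] also serve many objectives with one predictor, but each user applies a separate post-processing. Our users only choose a cutoff. Our monotonicity requirement is that of Okati, Tsirtsis and Gomez Rodriguez [12], who enforce it on calibrated classifiers.

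## 3 Risk Scales Under Sufficiency

We first state the problem and determine when a list of rules forms a scale. We then construct scales with and without within-group monotonicity.

### 3.1 Problem Statement and Notations

Each individual has a group $A$ from a finite set, an outcome $Y\in\{0,1\}$, and a score $p$ with $\Pr[Y=1\mid p,A]=p$. The score distributions are arbitrary. Let $b_a=E[p\mid A=a]$ be the base rate of group $a$, and let $b=E[p]$. Put $\ell=\min_a b_a$ and $h=\max_a b_a$, and assume $\ell<h$. The smallest group has share $w>0$.

A rule $D\in\{0,1\}$ is a possibly randomized function of $(p,A)$. It satisfies sufficiency if $Y$ and $A$ are independent given $D$. Thus PPV and FOR each agree across the groups in which they are defined.

Up to a positive factor and an additive constant, the utility functions of [1] have the form $E[(p-c)D]$. We identify a decision maker with the cost threshold $c$. To remove the arbitrary constant, we measure the *gain* over the better of the two constant rules:
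$$G_c(D)=E[(p-c)D]-\max(0,b-c).$$
Let $V(c)\ge0$ be the largest gain under sufficiency.

**Definition 1** (Sufficiency at every cutoff). A *scale* is a possibly randomized function $R$ of $(p,A)$ with finitely many ordered levels. Its *cutoffs* are the rules $\mathbf 1\{R\ge r\}$, including the two constant rules. It is *cutoff-sufficient* if every cutoff satisfies sufficiency. It *serves $c$ at ratio $\rho$* if some cutoff has gain at least $\rho V(c)$.

Every scale serves the decision makers with $V(c)=0$, so we disregard them. All of these notions depend only on conditional means of $p$. We may therefore apply an increasing affine map to scores and thresholds, which multiplies all gains by the same constant.

### 3.2 Within-Group Monotonicity

Within-group fairness in [1] compares selected and rejected individuals of the same group. The following notion compares whole levels instead.

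**Definition 2** (Within-group monotonicity [12]). A scale is *monotone* if, in every group $a$, the outcome rate $\Pr[Y=1\mid R=r,A=a]$ is nondecreasing over the nonempty levels $r$.

### 3.3 From Decision Rules to Scales

Consider a nonconstant sufficient rule with PPV $P$ and FOR $Q$. Every base rate is a mixture of $P$ and $Q$, so $P\ne Q$. If $P<Q$, the rule has no positive gain. Otherwise $x=(P,Q)$ lies in the box $B=[h,1]\times[0,\ell]$. The *solution space* $K\subseteq B$ consists of the points attained in this way. For $x\in B$ and real $s,t$, define
$$\mu_s(x)=\frac{s-Q}{P-Q},\qquad f_{s,t}(x)=\mu_s(x)\,(P-t).$$
A group with base rate $s$ has selection rate $\mu_s$ and yields utility $f_{s,t}$ at threshold $t$. Direct calculation gives
$$f_{s,t}=f_{t,s}+s-t. \tag{1}$$
So base rate and threshold can be exchanged without changing the maximizers. Moreover, $G_c=f_{b,c}$ for $c\ge b$, and $G_c=f_{c,b}$ for $c\le b$.

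Write $x\succeq x'$ if $P\ge P'$ and $Q\ge Q'$. A *chain* is a list $x_1\succeq\dots\succeq x_k$ in $B$. We extend it by $x_0$ (select nobody) and $x_{k+1}$ (select everybody), with $f_{s,t}(x_0)=0$ and $f_{s,t}(x_{k+1})=s-t$.

In a group with base rate $u$, the level between points $x\succeq x'$ of $B$ has mass $m=\mu_u(x')-\mu_u(x)\ge0$. If $m=0$, the identity $u=\mu_uP+(1-\mu_u)Q$ shows that $f_{u,t}(x')=f_{u,t}(x)$ for all $t$. Otherwise $f_{u,t}(x')-f_{u,t}(x)=m(\tau-t)$, where the level's outcome rate $\tau$ satisfies
$$m(P'-\tau)=\mu_u(x)(P-P'),\qquad m(\tau-Q)=(1-\mu_u(x'))(Q-Q'). \tag{2}$$
The top level has rate $P_1$ and the bottom level has rate $Q_k$. By (2), all other rates lie between these two. We call the chain *concave* for a group if the rates of its nonempty levels are nonincreasing from top to bottom.

Let $H_a(t)=E[(p-t)_+\mid A=a]$. The next lemma is a form of the Blackwell–Strassen theorem (proof in Appendix A).

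**Lemma 3.** *A chain is realized by the cutoffs of a cutoff-sufficient scale if and only if, for every group $a$ and every real $t$,*
$$\sum_{i=1}^{k+1}\big(f_{b_a,t}(x_i)-f_{b_a,t}(x_{i-1})\big)_+\le H_a(t). \tag{3}$$
*If the chain is concave for $a$, the left side equals $\max_{0\le i\le k+1} f_{b_a,t}(x_i)$. In that case (3) holds for $a$ whenever $x_1,\dots,x_k\in K$.*

Taking $k=1$ shows that $K$ is compact, and that $x\in B$ belongs to $K$ exactly when $f_{b_a,t}(x)\le H_a(t)$ for all $a$ and all $t\in[Q,P]$. As long as $s,t\in[Q,P]$, the function $f_{s,t}$ is nondecreasing in $P$ and nonincreasing in $Q$. In particular, lowering $P$ to any value at least $h$ keeps a point in $K$.

Call a point of a compact subset of $B$ *efficient* if no other point of the subset has both a weakly higher $P$ and a weakly lower $Q$. Any two efficient points are comparable under $\succeq$. Whenever we maximize some $f_{s,t}$ below, the maximum is positive, and either $s\in[\ell,h]$ and $t\ge\ell$, or $t\in[\ell,h]$ and $s\le h$. A maximizer then has $s,t\in[Q,P]$, so it can be replaced by an efficient point that dominates it. **We always choose efficient maximizers.**

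**Proposition 4.** *Any two decision makers are served at ratio $1$ by some monotone cutoff-sufficient scale.*

*Proof.* Their optimal points are efficient, so they form a chain in $K$. It has only one intermediate level, so it is concave for every group. Apply Lemma 3. ∎

Such scales are generally not calibrated by group. If $P>P'$ and $Q>Q'$, then (2) shows that $\tau$ is strictly decreasing in the base rate $u$.

### 3.4 Monotone Scales for Any Number of Groups

With three optimal points, concavity can fail in a group. To prevent this, we let each decision maker optimize against a fictitious base rate. The following lemma shows when optimality for one base rate carries over to another.

**Lemma 5.** *Let $x\in B$, and let $u\in[\ell,h]$ not lie strictly between $s$ and $t$. There is a number $v$ such that every $x'\in B$ comparable with $x$ satisfies*
$$f_{s,t}(x')\le f_{s,t}(x)\ \Longrightarrow\ f_{u,v}(x')\le f_{u,v}(x).$$

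*Proof.* If $u\in\{s,t\}$, take $v$ to be the other of the two and use (1). Otherwise, rescale so that $x=(1,0)$, which gives $u\in[0,1]$. Write $x'=(1+\delta,\varepsilon)$. Comparability means $\delta\varepsilon\ge0$. We have $1+\delta-\varepsilon>0$ and
$$J_{s,t}:=(1+\delta-\varepsilon)\big(f_{s,t}(x')-f_{s,t}(x)\big)=st\,\delta-(1-s)(1-t)\,\varepsilon-\delta\varepsilon .$$
Put
$$N=st(1-u)+(1-s)(1-t)u=u(1-u)+(u-s)(u-t)>0,$$
and let $\lambda=u(1-u)/N\in[0,1]$ and $v=st(1-u)/N$. Then $uv=\lambda st$ and $(1-u)(1-v)=\lambda(1-s)(1-t)$. Hence $J_{u,v}=\lambda J_{s,t}-(1-\lambda)\delta\varepsilon$, which is nonpositive whenever $J_{s,t}$ is. ∎

We use the lemma as a *concavity test*. In a group with base rate $u$, take two successive nonempty intermediate levels, with rates $\tau$ (upper) and $\tau'$ (lower). Let $x$ be the lower endpoint of the upper level. Suppose that $f_{s,t}$ is at least as large at $x$ as at the two outer endpoints, and that $u$ is not strictly between $s$ and $t$. Then Lemma 5 gives $\tau\ge v\ge\tau'$.

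**Theorem 6.** *For every population and every finite set $C$ of decision makers, some monotone cutoff-sufficient scale with at most $|C|+1$ levels serves all of $C$ at ratio*
$$\theta=\frac{\min(b-\ell,\;h-b)}{h-\ell}\ \ge\ w.$$

*Proof.* For $c\in C$, let $s$ be the point of $[\ell,h]$ nearest to $c$. Let $x_c$ maximize $f_{s,c}$ over $K$ if $c\ge b$, and $f_{c,s}$ if $c<b$. These points form a chain. No base rate lies strictly between $s$ and $c$, so the concavity test applies at every point and in every group. Lemma 3 yields a monotone cutoff-sufficient scale.

For $c\ge b$, we have
$$G_c=\frac{b-Q}{s-Q}\,f_{s,c},\qquad \frac{b-\ell}{h-\ell}\le\frac{b-Q}{s-Q}\le1 .$$
If $x^*$ maximizes $G_c$, it follows that $G_c(x_c)\ge\theta f_{s,c}(x_c)\ge\theta f_{s,c}(x^*)\ge\theta V(c)$. For $c<b$, the same argument applies to $G_c=\frac{P-b}{P-s}f_{c,s}$, whose factor also lies in $[\theta,1]$. Finally, $\theta\ge w$ because the groups with base rates $\ell$ and $h$ each have share at least $w$. ∎

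The scale is found by solving one problem of the kind treated in [1, 2] per decision maker. The only change is that the population's base rate is replaced by the value in $[\ell,h]$ closest to that decision maker's threshold.

### 3.5 General Scales for Two Groups

**Theorem 7.** *Suppose there are two groups and $w\le1/4$. For every finite set $C$ of decision makers, some cutoff-sufficient scale serves all of $C$ at ratio $\sqrt w$.*

We follow a monotone construction until it first fails a decision maker, and insert that decision maker's optimal rule. This may misorder the minority once. We then lower the PPV of the later cutoffs enough to keep the chain realizable.

*Proof.* Replacing $p$ by $1-p$ and $c$ by $1-c$, and reversing the scale, preserves all gains. We may thus assume that the minority, group 1, has the higher base rate. Rescale so that $b_0=0$, $b_1=1$ and $b=w$. Put $\rho=\sqrt w\le1/2$. For $x=(P,Q)$ write
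$$y=-Q\ge0,\qquad n=1-\mu_1(x)=\frac{P-1}{P+y},\qquad r=\frac{w+y}{1+y}\in[w,1).$$
The quantity $r$ increases with $y$ and equals $\rho$ at $y=\rho$. Define
$$F_t=f_{1,t}=1-t+n(t+y),\qquad L_t=f_{t,0}=(t+y)\frac{1+ny}{1+y}.$$
Call $c$ *high* if $c\ge w$, and *low* otherwise. Then
$$G_c=rF_c\quad(c\text{ high}),\qquad G_c=(1-w/P)L_c\quad(c\text{ low}).$$
The *surrogate* of $c$ is $F_c$ if $c$ is high and $L_c$ if $c$ is low. Lemma 5 applies to every surrogate with both $u=0$ and $u=1$.

**Step 1: the head of the chain.** Let $T_c$ maximize the surrogate of $c$ over $K$. As in Theorem 6, these points are realized by a scale, and it serves every low $c$ at ratio $1-w\ge\rho$. We are done unless $G_c(T_c)<\rho V(c)$ for some high $c\in C$.

Let $c_1$ be the largest such $c$, put $T=T_{c_1}$, and let $M$ maximize $G_{c_1}$ over $K$. We have $r_TF_{c_1}(T)<\rho\,r_MF_{c_1}(M)$ and $F_{c_1}(M)\le F_{c_1}(T)$, so $r_T<\rho\,r_M$. Since $\rho^2\le r<1$, it follows that
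$$y_T<\rho<y_M,\qquad r_M>\rho,\qquad G_{c_1}(M)>\rho F_{c_1}(T). \tag{4}$$
Both points are efficient, so $T\succeq M$, $P_T>P_M$ and $n_T>n_M$.

The *head* consists of $T$ and the points $T_c$ with $c>c_1$. Note that
$$F_t=F_{c_1}+(c_1-t)(1-n). \tag{5}$$
Comparing the optimality of $T_c$ with that of $T$ gives $n_{T_c}\ge n_T$ for $c>c_1$. By efficiency, $T_c\succeq T$. Equation (5) has two further consequences:

- For $t\le c_1$, the point $T$ maximizes $F_t$ over the head, and $F_t(T)>0$.
- For $t\ge c_1$, every $x\in K$ with $x\preceq T$ has $F_t(x)\le F_t(T)$.

**Step 2: repairing later points.** Let $K'$ be the compact set of all $x\in K$ with $x\preceq M$ for which the chain (head, $M$, $x$) satisfies (3) in group 1. Given any $x\in K$ with $x\preceq M$, put
$$\kappa=\frac{y_M-y_T}{y-y_T}\in(0,1],\qquad \alpha=(1-\kappa)\frac{n_M}{n_T}\in[0,1],\qquad \tilde n=\min(n,\ \kappa n_M+\alpha n).$$
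Let $\tilde x$ have the same $y$ as $x$, with $n$ replaced by $\tilde n$. This only lowers $P$, to a value at least $1$, so $\tilde x\in K$. From $n_M(t+y_M)=\alpha n_T(t+y_T)+\kappa n_M(t+y)$ we obtain
$$F_t(\tilde x)-F_t(M)\le\alpha\big(F_t(x)-F_t(T)\big)\quad\text{for }t\ge-y,\quad\text{with equality if }\tilde x\ne x. \tag{6}$$

We claim that $\tilde x\in K'$. For $t\le-y$, all levels have rate at least $t$, so the sum in (3) is $1-t\le H_1(t)$. For $t>-y$, the bottom level contributes nothing. The head is concave for group 1, so the sum is
$$\max\big(0,\max_{\text{head}}F_t\big)+\big(F_t(M)-F_t(T)\big)_++\big(F_t(\tilde x)-F_t(M)\big)_+ .$$
If the last two terms vanish, this is at most $H_1(t)$. Otherwise (6) and Step 1 force $t<c_1$, so the first term is $F_t(T)$. The sum then equals $F_t(M)$, or $F_t(\tilde x)$, or
$$F_t(T)+F_t(\tilde x)-F_t(M)\le(1-\alpha)F_t(T)+\alpha F_t(x).$$
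Each of these is at most $H_1(t)$, which proves the claim. Taking $x=M$ shows that $M\in K'$.

**Step 3: the scale.** For each $c\in C$ with $c<c_1$, let $z_c$ maximize the surrogate of $c$ over $K'$. The maximum is positive: for high $c$ it is at least $F_c(M)$, and for low $c$ see Step 5. The points $z_c$ form the *tail*. Consider the chain (head, $M$, tail).

This chain is concave for group 0. At head points and at $M$, the concavity test applies because they are maximizers over $K$, and $0$ does not lie between $w$ and $c_1$. At tail points it applies because the points being compared lie in $K'$.

For group 1, the test shows that the levels below $M$ have nonincreasing rates. For each $t$, their contribution to (3) is therefore $F_t(z)-F_t(M)$, where $z$ is $M$, a tail point, or the rule that selects everybody. So the whole sum is at most the sum for a chain (head, $M$, $z'$) with $z'\in K'$, and (3) holds.

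By Lemma 3, the chain is realized by a cutoff-sufficient scale. The head and $M$ serve every $c\ge c_1$ at ratio $\rho$. Now fix $c<c_1$ and let $x$ maximize $G_c$ over $K$. The difference $G_c-G_{c_1}$ is $(c_1-c)\mu_w$ plus a constant. Hence $\mu_w(x)\ge\mu_w(M)$, and $x\preceq M$ by efficiency. We apply Step 2 to this $x$.

**Step 4: high $c$.** Here $V(c)\le F_c(x)$. If $\tilde x=x$, then $G_c(z_c)\ge r_MF_c(x)\ge\rho V(c)$.

The quantity $(P-c)/(P+y)$ is at least as large at $M$ as at $x$ or $z_c$. If $\kappa\ge1/2$, it follows that
$$\frac{G_c(M)}{V(c)}\ge\frac{w+y_M}{w+y}\ge\kappa\ge\rho .$$

It remains to treat $\tilde x\neq x$ and $\kappa<1/2$, in which case $\alpha\ge\rho\,n_M/n_T$. Put $\delta=c_1-c$ and $\Delta=F_c(x)-F_c(T)$. By (4) and (5),
$$G_c(M)\ge\rho F_{c_1}(T)+\rho\delta(1-n_M)=\rho F_c(T)+\rho\delta(n_T-n_M).$$
If $\Delta\le0$, then $M$ serves $c$. Suppose $\Delta>0$. Equation (5) and the optimality of $T$ give $\Delta\le\delta n_T$. The difference $F_c-G_c=(1-w)(P-c)/(P+y)$ is no larger at $z_c$ than at $M$. Together with equality in (6), this yields
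$$G_c(z_c)\ge G_c(M)+F_c(z_c)-F_c(M)\ge G_c(M)+\alpha\Delta .$$
Therefore
$$G_c(z_c)\ge\rho F_c(T)+\rho\Delta\Big(1-\frac{n_M}{n_T}\Big)+\rho\Delta\frac{n_M}{n_T}=\rho F_c(x)\ge\rho V(c).$$

**Step 5: low $c$.** We show that $L_c(\tilde x)\ge\frac23L_c(x)$. Assume $\tilde x\ne x$, so that $1<P\le P_M$. We have $1/n_T\ge1$, $\ 1/n\ge1+(1+y)/(P_M-1)$ and $\kappa(1+y)\ge y_M-y_T$. Using (4) and $\rho\le1/2$, we get
$$\frac{\tilde n}{n}=n_M\Big(\frac\kappa n+\frac{1-\kappa}{n_T}\Big)\ge\frac{P_M-1+y_M-y_T}{P_M+y_M}\ge1-\frac{1+\rho}{P+\rho}\ge1-\frac3{2P+1}.$$
Since $ny\le P-1$,
$$1-\frac{L_c(\tilde x)}{L_c(x)}=\Big(1-\frac{\tilde n}n\Big)\frac{ny}{1+ny}\le\frac{3(P-1)}{P(2P+1)}\le\frac13 .$$
The last inequality is equivalent to $2(P-2)^2+1\ge0$. Hence
$$G_c(z_c)\ge(1-w)\tfrac23L_c(x)\ge\tfrac12V(c)\ge\rho V(c).\qquad∎$$

## 4 Worst-Case Examples

We now construct populations that limit what any scale can achieve. They have finitely many scores. Appendix B shows that the conclusions persist for strictly positive densities, the setting of [1].

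### 4.1 Two Groups

**Theorem 8.** *Let $0<w\le1/2$ and $\gamma\le1$.*

*(a) If $\gamma>\sqrt w$, there are two groups with minority share $w$ and three decision makers such that no cutoff-sufficient scale serves all three at ratio $\gamma$.*

*(b) If $\gamma>w$, the same holds for monotone cutoff-sufficient scales.*

*Proof.* Rescale the scores to $[-1,1]$ and let $\varepsilon\to0$. In case (a), put $\sigma=\sqrt w$ and $c=0$. In case (b), fix $\sigma\in(w/\gamma,1)$ and put $c=-\varepsilon^3$. In both cases $w<\gamma\sigma\le\sigma<1$. The three decision makers are $1-\varepsilon$, $\varepsilon^2$ and $c$. With $\xi=\sigma\varepsilon^5+(1-\sigma)\varepsilon^2+\varepsilon^6$, the population is as follows.

| Group | Share | Scores (all remaining mass is at $-1$) |
|---|---|---|
| 0 | $1-w$ | $\varepsilon$ with probability $\sigma\varepsilon^5$; $\ \varepsilon^4$ with probability $(1-\sigma)\varepsilon^2$ |
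| 1 | $w$ | $1$ with probability $\varepsilon^6$; $\ 0$ with probability $(1-\varepsilon^6)\xi$ |

Thus $b_0=\xi-1$ and $b_1-b_0=\varepsilon^6(1-b_0)$. All three thresholds exceed $b_1$. Write $m_0,m_1$ for the groups' selection rates, and put $F=m_1(P-c)$. Every point of $K$ with $P>c$ satisfies $G_c\le F$ and
$$0\le m_1-m_0=\frac{b_1-b_0}{P-Q}\le4\varepsilon^6. \tag{7}$$

*Optimal gains.* Selecting only the score $1$ is sufficient, so $V(1-\varepsilon)>0$. A selection in group 0 with $P\in(0,\varepsilon]$ can be matched in group 1 by taking mass $m_1P$ at score $1$ and mass $m_1(1-P)$ at score $0$. This is possible if $m_1P\le\varepsilon^6$ and $m_1\le(1-\varepsilon^6)\xi$.

By (7), both conditions hold when group 0 selects exactly its score $\varepsilon$. They also hold when it selects a fraction $1-\varepsilon$ of both its positive scores, because then $m_0P=(1-\varepsilon)\varepsilon^6$, $P=O(\varepsilon^4)$ and $m_0\le(1-\varepsilon)\xi$. Consequently,
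$$V(\varepsilon^2)\ge(\sigma-o(1))\varepsilon^6,\qquad V(0)\ge(1-o(1))\varepsilon^6,\qquad V(-\varepsilon^3)/\varepsilon^6\to\infty .$$

*Two types of cutoffs.*

1. A cutoff with $P>\varepsilon$ selects nobody in group 0. It has $Q=b_0$, $\ m_1\in[\varepsilon^6,4\varepsilon^6]$ and $m_1P\le H_1(0)=\varepsilon^6$. Its gains at $\varepsilon^2$ and at $c$ are therefore at most $(w+o(1))\varepsilon^6$.
2. A cutoff with $\varepsilon^2<P\le\varepsilon$ has $m_0P\le\sigma\varepsilon^6+m_0\varepsilon^4\le\sigma\varepsilon^6+\varepsilon^2m_0P$. By (7), it has $F\le(\sigma+o(1))\varepsilon^6$ and $m_1\le(\sigma+o(1))\varepsilon^4$.

*The contradiction.* Suppose that cutoffs $D_1,D_2,D_3$ of one scale serve $1-\varepsilon$, $\varepsilon^2$ and $c$ at ratio $\gamma$. The cutoff $D_1$ has $P>1-\varepsilon$, so it is of type 1 and $F(D_1)\ge(1-o(1))\varepsilon^6$. Since $\gamma\sigma>w$, the cutoff $D_2$ is of type 2 and has $m_1\ge w\varepsilon^5$.

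The gain of $D_3$ is at least $(\gamma-o(1))\varepsilon^6$ in case (a), where $\gamma>\sigma$. In case (b) it is of larger order than $\varepsilon^6$. Either way, $D_3$ is of neither type, so it has $P\le\varepsilon^2$ and
$$m_1(D_3)\ge\frac{G_c(D_3)}{\varepsilon^2+\varepsilon^3}>m_1(D_2)>m_1(D_1).$$
The cutoffs of a scale are nested, so $D_1\le D_2\le D_3$.

In case (a), $D_1+D_3-D_2$ is a rule. Its utility in group 1 at threshold $0$ is
$$F(D_1)+F(D_3)-F(D_2)\ge(1+\gamma-\sigma-o(1))\varepsilon^6>H_1(0),$$
which is impossible.

In case (b), we have $F(D_1)>F(D_2)$ and $F(D_3)>F(D_2)$. In group 1, the individuals between $D_1$ and $D_2$ thus have mean score below $c$, while those between $D_2$ and $D_3$ have mean score above $c$. The scale is not monotone. ∎

### 4.2 Three Groups

A group with an intermediate base rate can be constrained at both ends of the scale, which leaves no room for a repair like the one in Theorem 7.

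**Theorem 9.** *If $0<30w<\gamma\le1$, there are three groups with smallest share $w$ and three decision makers such that no cutoff-sufficient scale serves all three at ratio $\gamma$.*

*Proof.* Consider the following population.

| Group | Share | Scores | Probabilities | Base rate |
|---|---|---|---|---|
| 0 | $1-2w$ | $0,\ 19/30,\ 7/10$ | $1/2,\ 1/4,\ 1/4$ | $1/3$ |
| 1 | $w$ | $0,\ 1/2,\ 1$ | $1/4,\ 1/2,\ 1/4$ | $1/2$ |
| 2 | $w$ | $0,\ 1$ | $1/3,\ 2/3$ | $2/3$ |

Group 2 can realize every point of $B$. The points $(1,1/3)$ and $(2/3,0)$ lie in $K$, so $V(c)>0$ for all $c\in(0,1)$.

Selecting the top score of group 0 gives the point $(7/10,19/90)$. To match it, group 1 must select mass $13/22$ with total score $91/220$. This total lies between that of a random selection, $13/44$, and that of the best selection, $37/88$, so it is attainable. Hence $V(2/3)\ge1/120$.

Suppose that for arbitrarily small $\eta>0$, some scale serves $1-\eta$, $2/3$ and $\eta$ at ratio $\gamma$. Along a subsequence, the three cutoffs converge to sufficient rules $D_1,D_2,D_3$ that are nested in some order, with $G_{2/3}(D_2)\ge\gamma/120>w/4$.

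The rule $D_1$ has $P=1$, so it selects nobody in group 0 and has $Q=1/3$. In group 1 it selects exactly the score $1$. Its gain at $2/3$ is $w/4$, and no rule contained in it gains more.

The rule $D_3$ has $Q=0$ and $P\ge2/3$. It therefore rejects at least a quarter of group 1, all with score $0$. So it rejects exactly that score, has $P=2/3$, and selects all of group 2. No sufficient rule containing it has positive gain at $2/3$.

It follows that $D_1\le D_2\le D_3$. In group 1, the rule $D_2$ selects the score $1$ and a fraction $\lambda\in(0,1)$ of the score $1/2$. Thus
$$P=\frac{1+\lambda}{1+2\lambda},\qquad Q=\frac{1-\lambda}{3-2\lambda}.$$
Group 0 must then select mass $m=\lambda(1+2\lambda)/6$ with $m(P-2/3)=\lambda(1-\lambda)/18$. But every selection of that mass in group 0 satisfies
$$m(P-2/3)\le\frac{\min(m,\ 1/2-m)}{30}=\frac{\min\big(\lambda(1+2\lambda),\ (1-\lambda)(3+2\lambda)\big)}{180}.$$
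This requires both $\lambda\ge3/4$ and $\lambda\le3/8$, a contradiction. ∎

## 5 Conclusions

We asked how much of each decision maker's optimal gain under sufficiency a single scale can preserve. The best ratios that hold for all populations with smallest share $w$ and all finite sets of decision makers are:

| | Two groups | Any number of groups |
|---|---|---|
| Monotone scales | exactly $w$ | exactly $w$ |
| All scales | exactly $\sqrt w$, for $w\le1/4$ | between $w$ and $30w$ |

For two groups and a minority of one ninth, the guarantee is $1/9$ if the levels must be correctly ordered within groups, and $1/3$ otherwise. Baumann et al. [1] showed that sufficiency can reward within-group unfairness in a single decision. A further reward for it appears when several decisions share one scale, even though each rule alone can order its two levels correctly.

Two constants remain undetermined, both for scales that need not be monotone. For two groups with $w>1/4$, we only show that the ratio lies between $w$ and $\sqrt w$. We also did not optimize the factor 30. Our bounds are relative and worst-case: the gains in Theorem 8 are small in absolute terms, and a given population may lose much less. The scales may use both group membership and randomization.

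## A Proof of Lemma 3

We use the following theorem [3, 13]. Let $Z$ and $p$ be bounded random variables with the same mean. They admit a coupling with $E[p\mid Z]=Z$ if and only if $E(Z-t)_+\le E(p-t)_+$ for all real $t$.

Fix a group $a$. Let $m_i$ and $\tau_i$ be the masses and rates that the chain prescribes for its nonempty levels. Then $\sum m_i=1$ and $\sum m_i\tau_i=b_a$. If $Z$ has law $\sum m_i\delta_{\tau_i}$, the left side of (3) is $E(Z-t)_+$.

A scale that realizes the chain provides such a coupling, so (3) is necessary. Conversely, given the coupling, draw $Z$ conditionally on $p$ and assign the corresponding level. Separate levels of equal rate by an independent lottery. Doing this in every group produces a scale whose nonconstant cutoffs have the prescribed PPV and FOR.

If the chain is concave for $a$, the positive differences in (3) precede the negative ones. Their sum then telescopes to $\max_i f_{b_a,t}(x_i)$. For points of $K$ and for the two constant rules, $f_{b_a,t}$ is the utility of an actual rule in group $a$, so it is at most $H_a(t)$. ∎

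## B Addendum to the Examples: Positive Densities

Take a population from Section 4 together with its three decision makers. Rescale so that all scores lie in $(0,1)$. Replace each score $p$ by a draw $p_N$ from $\mathrm{Beta}(Np,N(1-p))$. Every group now has a strictly positive density on $(0,1)$. Since $E[p_N\mid p,A]=p$, every original rule can be simulated by drawing $p$ conditionally on $(p_N,A)$. So no $V(c)$ decreases.

Suppose that for arbitrarily large $N$, a cutoff-sufficient scale served the three decision makers at ratio $\gamma$. After merging adjacent levels, we may assume that it has at most four levels. Along a subsequence, the joint laws of $(A,p_N,R)$ converge weakly, and the limit defines a scale for the original population. Sufficiency, monotonicity and the lower bounds on the gains are closed conditions on the masses and total scores of the levels. The limit would therefore contradict the corresponding theorem. Hence Theorems 8 and 9 also hold for populations with strictly positive densities.
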